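# About $\varepsilon^{-1/2}$ eigendecompositions suffice for $(1+\varepsilon)$-optimal squared-distance scaling in unrestricted dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Classical multidimensional scaling costs one eigendecomposition, but on non-Euclidean data it does not minimize the least-squares error on the squared distances. Tsang and Pereira reduced that error by rescaling the eigenvalues, and asked whether the eigenvectors should change too. We show that keeping the eigenvectors can lose a factor proportional to the number of points $n$, even on a metric. We give a deterministic algorithm that, with the output dimension unrestricted, comes within a factor $1+\varepsilon$ of the true optimum using $O(\varepsilon^{-1/2}\log^{1/4}(2/\varepsilon))$ eigendecompositions in exact arithmetic. This count depends neither on $n$ nor on the data. If a small additive error is also allowed, the algorithm runs in nearly matrix multiplication time for fixed $\varepsilon$.

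## 1 Introduction

Multidimensional scaling (MDS) turns a table of dissimilarities into points of Euclidean space, and is used throughout the sciences; see [20] for a recent survey. The classical version [15] diagonalizes the centred matrix of squared distances and keeps its positive part. This is exact precisely when the data are Euclidean [12].

For other data, Tsang and Pereira [18] showed that the classical solution is suboptimal for the error on the squared distances, known as SSTRESS. They gave cubic-time algorithms that keep the eigenvectors, choose better eigenvalues, and never do worse. Sonthalia et al. [14] developed the error analysis further, and Deng et al. [4] extended it to indefinite inner products. These methods also keep the eigenvectors, and none is guaranteed to be near the true optimum.

When the dimension is unrestricted, that optimum is the nearest Euclidean distance matrix. It can be approached by alternating projections [5, 7] or by a locally quadratically convergent Newton method [11], with at least one eigendecomposition per step; see [10] for such nearness problems. Among published methods, the best worst-case count we know for relative error $\varepsilon$ is $O(\sqrt n\log(n/\varepsilon))$ eigendecompositions. It comes from accelerated projected gradient descent [9], since the error has condition number of order $n$.

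We remove the dependence on $n$. Theorem 3 states that $2T+3$ eigendecompositions give an error at most
$$1+O\!\left(\sqrt{1+\log T}\,/\,T^2\right)$$
times the optimum, for every input. Proposition 5 answers the question of [18]: on some metrics, every Euclidean configuration built on the classical eigenvectors has at least $3n/40$ times the optimal error.

The new ingredient is a convex penalty that measures how far a matrix is from being realizable. It takes one eigendecomposition to evaluate, and it is almost smooth, with constants independent of $n$. The iteration built around it follows known patterns: Nesterov's estimate sequences [9], a growing quadratic penalty as in Tran-Dinh [16], and a single repair of feasibility at the end, as in [19].

## 2 Preliminaries

Matrices are real and $n\times n$. We write $\|\cdot\|$ for the Frobenius or Euclidean norm, $\langle\cdot,\cdot\rangle$ for its inner product, and $\|\cdot\|_{\rm op}$ for the operator norm. The vectors $e_i$ are the standard basis, $\mathbf 1$ is the vector of ones, and $P=I-\frac1n\mathbf 1\mathbf 1^T$.

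The input $D$ holds the squared dissimilarities. We assume only that it is symmetric with zero diagonal. Classical MDS diagonalizes $B=-\frac12PDP$.

Every symmetric matrix $N$ can be written uniquely as
$$N=u\mathbf 1^T+\mathbf 1u^T-2G,\qquad G=G^T,\quad G\mathbf 1=0,$$
namely with $G=-\frac12PNP$ and $u_i=G_{ii}+\frac12N_{ii}$. Call $(G,u)$ the *coordinates* of $N$. As $G$ is orthogonal to $u\mathbf 1^T+\mathbf 1u^T$,
$$\|N\|^2=4\|G\|^2+2n\|u\|^2+2(\mathbf 1^Tu)^2. \tag{1}$$

Following [8], let $K$ be the closed convex cone of those $N$ with $G\succeq0$. By (1), the nearest point $\Pi(N)$ of $K$ is found by keeping $u$ and replacing the negative eigenvalues of $G$ by zero. The matrices of squared Euclidean distances are exactly the members of $K$ with zero diagonal [12].

Until Corollary 4 we work in exact arithmetic. Eigendecompositions are treated as exact, as are the roots of the monotone scalar equations in Section 3. Corollary 4 accounts for computing both approximately.

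## 3 Least-squares error

For a configuration $X=(x_1,\dots,x_n)$ in any dimension, let
$$L(X)=\sum_{i,j}\left(D_{ij}-\|x_i-x_j\|^2\right)^2 .$$
Let $L^*$ be its minimum, attained at the squared-distance matrix $D^*$. If $G$ is the Gram matrix of the centred configuration, (1) gives the formula of [18],
$$L(X)=4\|B-G\|^2+2n\|\operatorname{diag}(B-G)\|^2+2\left(\operatorname{tr}(B-G)\right)^2. \tag{2}$$
This lies between $4\|B-G\|^2$ and $4(n+1)\|B-G\|^2$. Hence the classical solution has error at most $(n+1)L^*$.

To avoid this factor, we minimize $\|N-D\|^2$ over all of $K$ and charge a penalty for negative diagonal entries. The charge must reflect how hard each entry is to repair.

Let $N\in K$ have coordinates $(G,u)$, with $G=V\Lambda V^T$, $V=[v_{ik}]$ orthogonal and eigenvalues $\lambda_k\ge0$. For $\nu>0$ put
$$R_\nu=\nu(G+\nu I)^{-1},\qquad A_\nu=I-R_\nu .$$
Their eigenvalues are $r_k=\nu/(\lambda_k+\nu)$ and $a_k=\lambda_k/(\lambda_k+\nu)$. We often omit the subscript $\nu$. Define
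$$\psi_i(\nu)=\nu(G_{ii}-u_i)-\nu^2\Big((A_\nu)_{ii}+\frac1{2n}\Big),\qquad q(N)=4\sum_i\max_{\nu\ge0}\psi_i(\nu),$$
with $\psi_i(0)=0$. The numbers $(A_\nu)_{ii}$ are ridge leverage scores [1]. The motivation is to reposition one point while holding the others fixed, much as in out-of-sample embedding [17].

Using $\nu a_k=\lambda_kr_k$, we find
$$\partial_\nu\psi_i=(GA^2)_{ii}-u_i-\frac\nu n,\qquad \partial_\nu^2\psi_i=-2(A^3)_{ii}-\frac1n. \tag{3}$$
So the maximizer $\mu_i$ is unique. It is zero if $G_{ii}\le u_i$. Otherwise it is the root of $\partial_\nu\psi_i$, and lies in $(0,\,n(G_{ii}-u_i)]$. In particular $q(D^*)=0$.

Sums involving $A_{\mu_i}$ or $R_{\mu_i}$ will run over the indices with $\mu_i>0$. Substituting the root equation into $\psi_i$ gives
$$q(N)=4w^2+\frac2n\|\mu\|^2,\qquad w^2=\sum_i\mu_i^2\|A_{\mu_i}e_i\|^2. \tag{4}$$

**Derivatives.** Consider a segment $N+s(N'-N)$, $0\le s\le1$, in $K$. Let $(H,h)$ be the coordinates of $N'-N$. Since $\partial_sR=-RHR/\nu$,
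$$\partial_s\psi_i=\nu\left(H_{ii}-(RHR)_{ii}-h_i\right),\qquad \partial_s^2\psi_i=2\|R^{1/2}HRe_i\|^2 .$$
Write $p_i(s)=\max_\nu\psi_i$. On the interval of $s$ where $G_{ii}>u_i$, the implicit function theorem gives, at $\nu=\mu_i$,
$$p_i'=\partial_s\psi_i,\qquad p_i''=2\|R^{1/2}HRe_i\|^2+\frac{(\partial_\nu\partial_s\psi_i)^2}{2(A^3)_{ii}+1/n}\ \ge0. \tag{5}$$
Elsewhere $p_i=0$. At a transition between the two cases $\mu_i\to0$, so $p_i$ and $p_i'$ tend to zero.

Thus along every segment in $K$, the function $q$ is convex, continuously differentiable, and smooth except at finitely many points. Put
$$M=\operatorname{Diag}(\mu),\qquad S=\sum_i\mu_iR_{\mu_i}e_ie_i^TR_{\mu_i}.$$
The derivative at $s=0$ is then
$$4\langle M-S,H\rangle-4\langle\mu,h\rangle=\langle\nabla q(N),N'-N\rangle,\qquad \nabla q(N):=2(PSP-M). \tag{6}$$

Scaling $N$ and $\nu$ together shows that $q(cN)=c^2q(N)$ for $c>0$. Hence $\langle\nabla q(N),N\rangle=2q(N)$. Convexity at the point $cN'$ now gives $c\langle\nabla q(N),N'\rangle\le q(N)+c^2q(N')$. Optimizing over $c$, we have for $N,N'\in K$
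$$\langle\nabla q(N),N\rangle=2q(N),\qquad \langle\nabla q(N),N'\rangle\le2\sqrt{q(N)q(N')}. \tag{7}$$

**Recovering points.** Let
$$X_0=\Big[v_{ik}\sqrt{\lambda_k}\,\frac{\lambda_k}{\lambda_k+\mu_i}\Big],\qquad \hat u=u+\frac\mu n,$$
reading the fraction as $1$ when $\mu_i=0$. If $\mu_i>0$, then row $i$ has squared length $\hat u_i$ by (3). Otherwise its squared length is $G_{ii}\le\hat u_i$.

Give each row one new coordinate of its own, bringing its squared length up to $\hat u_i$. Call the resulting configuration $X(N)$. Its squared distances are the off-diagonal entries of
$$\hat N=\hat u\mathbf 1^T+\mathbf 1\hat u^T-2X_0X_0^T .$$
As $D$ has zero diagonal, $L(X(N))\le\|\hat N-D\|^2$.

Both $\nabla q(N)$ and $X(N)$ are obtained from one eigendecomposition, at most $n$ scalar roots, and a constant number of matrix products.

## 4 Error bounds

### 4.1 The size of the penalty

We begin with a matrix inequality. Take any matrix $U$ and numbers $x_i,y_k\ge0$. Put $E=[\frac{x_i}{x_i+y_k}U_{ik}]$, with row $i$ zero if $x_i=0$. We claim that
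$$\|UU^T-(U-E)(U-E)^T\|\le\sqrt6\,\|EU^T\|. \tag{8}$$

Let $C=EU^T$ and $Q=EE^T$, so that the matrix on the left is $C+C^T-Q$. Set
$$\bar C_{ij}=\frac{x_iC_{ji}+x_jC_{ij}}{x_i+x_j},$$
with $\bar C_{ij}=0$ if $x_i=x_j=0$. From $x_iU_{ik}=(x_i+y_k)E_{ik}$ we get
$$\bar C_{ij}-Q_{ij}=\frac2{x_i+x_j}\sum_ky_kE_{ik}E_{jk}$$
when $x_i,x_j>0$. The other entries of $\bar C$ and $Q$ vanish.

The Cauchy matrix $[1/(x_i+x_j)]$ is positive semidefinite, so $\bar C-Q\succeq0$ by the Schur product theorem. Thus $\langle Q,\bar C-Q\rangle\ge0$, which says $\|Q-\bar C/2\|\le\|\bar C/2\|$. Therefore
$$\|C+C^T-Q\|\le\|C+C^T-\bar C/2\|+\|\bar C/2\| .$$
Each $\bar C_{ij}$ is a convex combination of $C_{ij}$ and $C_{ji}$. By Cauchy–Schwarz, the squared entries of the two matrices on the right are at most $\frac54(C_{ij}^2+C_{ji}^2)$ and $\frac14(C_{ij}^2+C_{ji}^2)$ respectively. Since $\sqrt{5/2}+\sqrt{1/2}<\sqrt6$, this proves (8).

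Apply (8) first with $U=V\Lambda^{1/2}$, $x=\mu$, $y=\lambda$, and then with $U=V^TM^{1/2}$, $x=\lambda$, $y=\mu$. Both times $\|EU^T\|=w$, and we obtain
$$\|G-X_0X_0^T\|\le\sqrt6\,w,\qquad \|M-S\|\le\sqrt6\,w .$$
The first inequality and (4) give
$$\|\hat N-N\|\le2\sqrt6\,w+\frac2{\sqrt n}\|\mu\|\le\sqrt{8q(N)}.$$
The identity in (6) is algebraic and holds for every symmetric direction. So the second inequality and (1) give
$$\|\nabla q(N)\|^2\le24w^2+\frac8n\|\mu\|^2\le6q(N).$$
We have proved the following.

**Lemma 1.** *For every $N\in K$,*
$$\sqrt{L(X(N))}\le\|N-D\|+\sqrt{8q(N)},\qquad \|\nabla q(N)\|^2\le6q(N).$$
*In particular, $\sqrt q$ is $\sqrt{3/2}$-Lipschitz on $K$.*

### 4.2 The curvature of the penalty

We next sum (5) over $i$. The difficulty is that every index has its own value of $\nu$. We handle this by the standard device of bounding a supremum by an integral, as in [6].

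Let a dot denote $\nu\partial_\nu$, and let $\int$ without limits denote $\int_0^\infty d\nu/\nu$. Suppose that $F(\nu)$ is a smooth matrix function tending to zero at both ends of $(0,\infty)$. Then $\|F(\mu_i)e_i\|^2$ is at most half the total variation of $\|Fe_i\|^2$, hence at most $\int\|Fe_i\|\|\dot Fe_i\|$. Summing,
$$\sum_{i:\,\mu_i>0}\|F(\mu_i)e_i\|^2\le\Big(\int\|F\|^2\Big)^{1/2}\Big(\int\|\dot F\|^2\Big)^{1/2}. \tag{9}$$
Since $\dot r_k=-\dot a_k=a_kr_k$, changing the variable to $r_k$ gives
$$\int a_kr_k=1,\qquad \int a_k^2r_k=\frac12,\qquad \int a_k^2r_k^2=\frac16 \tag{10}$$
when $\lambda_k>0$. All three integrals vanish when $\lambda_k=0$.

**The second term of (5).** With $\tilde H=V^THV$,
$$\partial_\nu\partial_s\psi_i+h_i=\sum_{k,l}m_{kl}\tilde H_{kl}v_{ik}v_{il},$$
where
$$m_{kl}=1-r_kr_l(1+a_k+a_l)=a_k^2r_l+a_l^2r_k+a_ka_l .$$
Put $\theta_{kl}=\lambda_k/(\lambda_k+\lambda_l)$, or $\frac12$ if both eigenvalues vanish, and put $\rho_{kl}=\sqrt{\theta_{kl}\theta_{lk}}$. These numbers do not depend on $\nu$. We have
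$$m_{kl}=\theta_{kl}a_k^2+\theta_{lk}a_l^2+2\rho_{kl}(a_k+a_l)\sqrt{a_kr_ka_lr_l}. \tag{11}$$
This is trivial if both eigenvalues vanish. Otherwise let $d=a_kr_l+a_lr_k$, so that $\theta_{kl}=a_kr_l/d$. Then (11) becomes
$$m_{kl}\,d=a_k^3r_l+a_l^3r_k+2(a_k+a_l)a_kr_ka_lr_l,$$
which follows on expanding with $a_k+r_k=a_l+r_l=1$.

Set $F_0=[\theta_{kl}\tilde H_{kl}]V^T$ and $F_1(\nu)=[\rho_{kl}\tilde H_{kl}]V^T(AR)^{1/2}$. By (11) and symmetry,
$$\partial_\nu\partial_s\psi_i+h_i=\sum_ka_k^{3/2}v_{ik}\Big(2\sqrt{a_k}\,(F_0e_i)_k+4\sqrt{r_k}\,(F_1e_i)_k\Big).$$
At $\nu=\mu_i$ this has absolute value at most $\xi_i\sqrt{(A^3)_{ii}}$, where
$$\xi_i^2=4\|F_0e_i\|^2+16\|F_1(\mu_i)e_i\|^2 .$$
Now $F_1$ vanishes at both ends, and $\dot F_1=\frac12F_1(A-R)$ has norm at most $\frac12\|F_1\|$. So (9), (10) and the symmetry of $\tilde H$ give
$$\sum_i\xi_i^2\le\sum_{k,l}(4\theta_{kl}^2+8\rho_{kl}^2)\tilde H_{kl}^2=\sum_{k,l}(2+4\theta_{kl}\theta_{lk})\tilde H_{kl}^2\le3\|H\|^2 .$$
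One more application of Cauchy–Schwarz yields
$$\sum_i\frac{(\partial_\nu\partial_s\psi_i)^2}{2(A^3)_{ii}+1/n}\le\sum_i\Big(\frac{\xi_i^2}2+nh_i^2\Big)\le\frac32\|H\|^2+n\|h\|^2. \tag{12}$$

**The first term of (5).** Here we use the fact that the whole segment lies in $K$. Fix $0<s<1$ and let $\sigma=\min(s,1-s)$. The matrix $G$ at parameter $s$ satisfies $G\pm\sigma H\succeq0$. As $R^{1/2}GR^{1/2}\preceq\nu I$, it follows that
$$\|R^{1/2}HR\|_{\rm op}\le\|R^{1/2}HR^{1/2}\|_{\rm op}\le\nu/\sigma .$$

Fix $0<\kappa\le\frac12$, and let $\Omega=|H|(|H|+\kappa\nu I)^{-1}$, where $|H|=(H^2)^{1/2}$. This matrix commutes with $H$, lies between $0$ and $I$, and satisfies $\|H(I-\Omega)\|_{\rm op}\le\kappa\nu$. Split
$$R^{1/2}HR=R^{1/2}(I-\Omega)H-R^{1/2}H(I-\Omega)A+F,\qquad F=R^{1/2}H\Omega R. \tag{13}$$
Apply each term to $e_i$ at $\nu=\mu_i$ and sum the squared norms. The first term contributes at most $\|H\|^2$, and the second at most $\kappa^2w^2$.

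For the third, $\|F\|_{\rm op}\le\nu/\sigma+\kappa\nu\le2\nu/\sigma$. Also, each singular value of $F$ is at most the corresponding singular value of $H\Omega$. So if $\chi_j$ is the $j$th singular value of $H$, that of $F$ is at most
$$\min\{2\nu/\sigma,\ \chi_j,\ \chi_j^2/(\kappa\nu)\}.$$
In particular $F$ vanishes at both ends. Splitting the integral at $\nu=\sigma\chi_j/2$ and $\nu=\chi_j/\kappa$ gives
$$\int\|F\|^2\le\ell\,\|H\|^2,\qquad \ell=1+\ln\frac2{\kappa\sigma}.$$
By the product rule,
$$\|\dot F\|\le\tfrac12\|AR^{1/2}H\|+\|H\Omega(I-\Omega)\|+\|HAR\| .$$
The matrix $\Omega$ has the same form as $A$, with $|H|/\kappa$ in place of $G$. So (10) applies to all three terms, and
$$\Big(\int\|\dot F\|^2\Big)^{1/2}\le\Big(\frac1{2\sqrt2}+\frac2{\sqrt6}\Big)\|H\|\le\frac65\|H\| .$$
By (9) and (13),
$$\sum_i\|R_{\mu_i}^{1/2}HR_{\mu_i}e_i\|^2\le3\Big(\|H\|^2+\kappa^2w^2+\frac65\sqrt\ell\,\|H\|^2\Big). \tag{14}$$

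**Integrating along the segment.** Insert (12) and (14) into (5), and use (1), (4) and $\ell\ge1$. Except at finitely many $s$,
$$q''(s)\le6\kappa^2q(s)+15\sqrt\ell\,\|N'-N\|^2 .$$
Lemma 1 gives $q(s)\le2q(N)+3s^2\|N'-N\|^2$. The function $\ell$ is symmetric about $s=\frac12$, and its mean on $[0,1]$ is $\ln(4e^2/\kappa)<\ln(30/\kappa)$. Hence
$$\int_0^1(1-s)q''(s)\,ds\le6\kappa^2q(N)+\Big(\frac32\kappa^2+\frac{15}2\sqrt{\ln(30/\kappa)}\Big)\|N'-N\|^2 .$$
Taylor's formula and the first part of (7) now give the estimate we need.

**Lemma 2.** *For all $N,N'\in K$ and $0<\kappa\le\frac12$,*
$$q(N')\le\langle\nabla q(N),N'\rangle-(1-6\kappa^2)\,q(N)+8\sqrt{\ln(30/\kappa)}\;\|N'-N\|^2 .$$

## 5 Improved algorithms

Fix a number of steps $T\ge1$, and set
$$\beta=8\sqrt{5+\ln T},\qquad \alpha_t=\frac{(t+1)(t+2)}2,\qquad \tau_t=\frac2{t+2},$$
$$\gamma_t=\frac1{8\beta}\Big(1-\frac1{2T}\Big)^t,\qquad c_t=\gamma_t\alpha_t^2\tau_t .$$
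Note that $\tau_t\alpha_t=t+1$ and $(1-\tau_t)\alpha_t=\alpha_{t-1}$.

Start from $Z_0=W_0=\Pi(D)$, which takes the eigendecomposition of classical MDS. For $t=1,\dots,T$ compute
$$\begin{aligned}
Y_t&=(1-\tau_t)W_{t-1}+\tau_tZ_{t-1},\\
Z_t&=\Pi\Big(D-\frac1{2\alpha_t}\sum_{j=1}^tc_j\nabla q(Y_j)\Big),\\
W_t&=(1-\tau_t)W_{t-1}+\tau_tZ_t .
\end{aligned}$$
All these matrices lie in $K$. Return $X(W_T)$.

For later use, the analysis allows $Y_t$ to be any point of $K$ within distance $\eta$ of its prescribed value. The algorithm as stated has $\eta=0$.

Write $f(N)=\|N-D\|^2$. Completing the square shows that $Z_t$ minimizes
$$\Psi_t(N)=\alpha_tf(N)+\sum_{j=1}^tc_j\langle\nabla q(Y_j),N\rangle$$
over $K$. By (7) and $q(D^*)=0$, each linear term is nonpositive at $D^*$. Thus
$$\Psi_t(Z_t)\le\Psi_t(D^*)\le\alpha_tL^*. \tag{15}$$
The quadratic growth of $\Psi_{t-1}$ away from its minimizer in $K$ gives
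$$\Psi_t(Z_t)\ge\Psi_{t-1}(Z_{t-1})+\alpha_{t-1}\|Z_t-Z_{t-1}\|^2+(t+1)f(Z_t)+c_t\langle\nabla q(Y_t),Z_t\rangle. \tag{16}$$

Apply Lemma 2 with $N=Y_t$, $N'=W_t$ and $\kappa=(12T)^{-1/2}$. Then $6\kappa^2=1/(2T)$, and the last coefficient in the lemma is at most $\beta$. By (7),
$$(1-\tau_t)\langle\nabla q(Y_t),W_{t-1}\rangle-\Big(1-\frac1{2T}\Big)q(Y_t)\le\frac{(1-\tau_t)^2}{1-1/(2T)}\,q(W_{t-1}).$$
Also $\|W_t-Y_t\|^2\le2\tau_t^2\|Z_t-Z_{t-1}\|^2+2\eta^2$. Multiply the resulting bound by $\gamma_t\alpha_t^2$, and use $2\beta\gamma_t\le\frac14$ and $(t+1)^2\le4\alpha_{t-1}$:
$$\gamma_t\alpha_t^2q(W_t)\le\gamma_{t-1}\alpha_{t-1}^2q(W_{t-1})+c_t\langle\nabla q(Y_t),Z_t\rangle+\alpha_{t-1}\|Z_t-Z_{t-1}\|^2+\tfrac14\alpha_t^2\eta^2 .$$
By convexity, $\alpha_tf(W_t)\le\alpha_{t-1}f(W_{t-1})+(t+1)f(Z_t)$. Adding these two inequalities and comparing with (16), we see that
$$\alpha_tf(W_t)+\gamma_t\alpha_t^2q(W_t)-\Psi_t(Z_t)$$
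increases by at most $\frac14\alpha_t^2\eta^2$ at step $t$.

Its initial value is $\gamma_0q(Z_0)$. By Lemma 1 and the nonexpansiveness of $\Pi$, we have $q(Z_0)\le\frac32\|Z_0-D^*\|^2\le\frac32L^*$. With (15), this gives for every $t\le T$
$$f(W_t)+\gamma_t\alpha_tq(W_t)\le\Big(1+\frac3{16\beta\alpha_t}\Big)L^*+\frac14t\alpha_t\eta^2. \tag{17}$$

Now take $\eta=0$. Since $\gamma_T\ge1/(16\beta)$, Lemma 1 and Cauchy–Schwarz give
$$\begin{aligned}
L(X(W_T))&\le\Big(1+\frac8{\gamma_T\alpha_T}\Big)\big(f(W_T)+\gamma_T\alpha_Tq(W_T)\big)\\
&\le\Big(1+\frac{128\beta}{\alpha_T}\Big)\Big(1+\frac3{16\beta\alpha_T}\Big)L^*\le\Big(1+\frac{129\beta}{\alpha_T}\Big)L^*.
\end{aligned}$$
The last step uses $\beta\ge17$ and $\alpha_T\ge3$.

We have used one eigendecomposition for $Z_0$, two per step, and one for $X(W_T)$. One more, namely classical MDS on the output distances, moves the points isometrically into $\mathbb R^{n-1}$. As $\alpha_T>T^2/2$, we have proved our main result.

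**Theorem 3.** *Let $D$ be any symmetric $n\times n$ matrix with zero diagonal, and let $T\ge1$. In exact arithmetic, the algorithm returns a configuration $X$ in $\mathbb R^{n-1}$ with*
$$L(X)\le\Big(1+\frac{2064\sqrt{5+\ln T}}{T^2}\Big)L^*,$$
*where $L^*$ is the minimum over all configurations in all dimensions. It uses at most $2T+3$ eigendecompositions, together with $O(T)$ matrix products, $O(nT)$ scalar roots and $O(n^2T)$ other operations. In particular, for $0<\varepsilon\le1$, the factor $1+\varepsilon$ is reached with $O(\varepsilon^{-1/2}\log^{1/4}(2/\varepsilon))$ eigendecompositions.*

We now drop the assumption that eigendecompositions and roots are exact. We count real arithmetic operations, comparisons and square roots, and let $\omega$ be the exponent of matrix multiplication. We use the following known result [2, 3, 13]. Given a symmetric $C$ and $0<\delta'\le\frac12$, one can find an orthogonal $V$ and a diagonal $\Lambda$ with
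$$\|C-V\Lambda V^T\|\le\delta'\|C\|$$
in $n^{\omega+o(1)}\operatorname{polylog}(1/\delta')$ operations. (A nearly orthogonal $V$ is made orthogonal by a QR factorization [3].) We apply this in a fixed orthonormal basis of $\mathbf 1^\perp$, so that the results remain centred.

Fix $0<\eta\le\|D\|$; the case $D=0$ is trivial. Let $Z_t$ and $W_t$ denote the exact quantities determined by the gradients actually used. There are three sources of error.

1. Compute each projection to within $\eta/3$. The stored values of $W_t$ and $Y_t$ are convex combinations of computed projections, so they lie in $K$ and are also within $\eta/3$ of their prescribed values.
2. Diagonalize the stored $Y_t$ approximately and discard negative eigenvalues. This gives the exact decomposition of a point of $K$ within a further $\eta/3$.
3. Find the positive roots by bisection, at cost $O(n)$ per evaluation. By (3), an approximate root $\tilde\mu_i>0$ becomes exact after changing $u_i$ by at most $3|\tilde\mu_i-\mu_i|$. Choose the accuracy so that this moves the point by at most $\eta/3$.

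Each gradient used is therefore the exact gradient at a point of $K$ within $\eta$ of the prescribed $Y_t$. So (17) applies.

To see what relative accuracy this requires, note that $L^*\le\|D\|^2$, and that $\|\nabla q(Y)\|\le3\|Y\|$ by Lemma 1. Also $Z_t=(W_t-(1-\tau_t)W_{t-1})/\tau_t$. By (17) and induction on $t$, every matrix we diagonalize has norm at most $\operatorname{poly}(T)\|D\|$. Relative accuracy $\eta/(\operatorname{poly}(n,T)\|D\|)$ thus suffices throughout.

In the same way, the output is $X(W)$ for some $W\in K$ within $\eta$ of $W_T$. By Lemma 1 and (17), the bound on $\sqrt{L(X)}$ in Theorem 3 grows by at most $\operatorname{poly}(T)\eta$. Taking $\eta=\delta\|D\|/\operatorname{poly}(T)$ gives the following.

**Corollary 4.** *For $0<\varepsilon,\delta\le\frac12$, a configuration $X$ in $\mathbb R^{2n}$ with*
$$L(X)\le(1+\varepsilon)L^*+\delta\|D\|^2$$
*can be computed in $n^{\omega+o(1)}\,\varepsilon^{-1/2}\operatorname{polylog}(1/(\varepsilon\delta))$ real operations.*

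## 6 Example calculations

We finish with a family of metrics on which the eigenvectors of $B$ must be abandoned. Let $n\ge13$, and put
$$z=\tfrac12(1,-1,1,-1,0,\dots,0)^T,\qquad B_0=P-\tfrac32zz^T .$$
The corresponding squared distances are $(D_0)_{ij}=2-\frac32(z_i-z_j)^2$ for $i\ne j$. They take the values $\frac12$, $\frac{13}8$ and $2$. Their square roots lie within a factor two of each other, so they satisfy the triangle inequality.

There is a Euclidean configuration close to $D_0$. Place the first four points on a square with squared side $\frac56$. Place the rest on a regular simplex with squared side $2$, in an orthogonal subspace. The squared circumradii sum to less than $\frac5{12}+1<\frac{13}8$. So we can separate the two centres in a further orthogonal direction until every squared distance between the groups is $\frac{13}8$. Only twelve entries then differ from $D_0$, each by $\frac13$, and the error is $\frac43$.

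We now make the spectrum simple. On $\{\mathbf 1,z\}^\perp$, the quadratic form $x_1^2+\dots+x_4^2$ has trace $3-4/n$. By the Schur–Horn theorem, this subspace has an orthonormal basis $y_1,\dots,y_{n-2}$ on which the form takes the constant value
$$c=\frac{3-4/n}{n-2}.$$
Let $D_1$ be the squared-distance matrix with Gram matrix $\sum_kk\,y_ky_k^T$, and let $D=D_0+D_1$.

By Minkowski's inequality, the square roots of the entries of $D$ form a metric. Adding $D_1$ to the approximation above shows that $L^*\le\frac43$. The matrix $B$ has the simple eigenvalues $-\frac12,0,2,3,\dots,n-1$, with eigenvectors $z,\mathbf 1,y_1,\dots,y_{n-2}$. In particular $L^*>0$.

Take any configuration obtained by assigning nonnegative eigenvalues to these eigenvectors. Its centred Gram matrix $G$ satisfies
$$G-B=t_0zz^T+\sum_kt_ky_ky_k^T,\qquad t_0\ge\tfrac12 .$$
Let $\zeta_i=1-c$ for $i\le4$, and $\zeta_i=-c$ otherwise. By the choice of basis, $\zeta$ is orthogonal to the diagonal of every $y_ky_k^T$. Hence
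$$\langle\zeta,\operatorname{diag}(G-B)\rangle=t_0(1-c).$$
Since
$$\frac c{1-c}=\frac{3n-4}{(n-1)(n-4)}\le\frac3{n-4},$$
we have $\|\zeta\|^2\le(4+\frac9{n-4})(1-c)^2\le5(1-c)^2$. Thus $\|\operatorname{diag}(G-B)\|^2\ge\frac1{20}$, and (2) gives $L(X)\ge n/10$.

**Proposition 5.** *For every $n\ge13$ there is an $n$-point metric such that every configuration $X=V\Lambda'^{1/2}$, with $V$ an orthonormal eigenbasis of $B$ and $\Lambda'\succeq0$ diagonal, has*
$$L(X)\ge\frac{3n}{40}L^*>0 .$$

Combined with the bound after (2), this shows that classical MDS and both algorithms of [18] have worst-case ratio $\Theta(n)$. Theorem 3 reduces the ratio to $1+\varepsilon$ with a number of eigendecompositions depending on $\varepsilon$ alone.

Our algorithm does not enforce a prescribed small dimension, and we have not optimized its constants. For $\varepsilon$ much smaller than $1/n$, the count $O(\sqrt n\log(n/\varepsilon))$ remains better. We do not know whether the factor $\log^{1/4}(2/\varepsilon)$ can be removed.
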